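# Doubly logarithmic bounds on the safe radius of attitude synchronization with a discontinuous protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** The component-wise signum protocol for attitude synchronization is considered on fixed, connected, undirected graphs with unit weights. Let $r_n$ be the supremum of the initial rotation angles for which every Filippov solution, on every such graph with at most $n$ agents, avoids the singularity of the axis-angle representation. The known sufficient condition gives $r_n\ge\pi/\sqrt n$. It is proved that, for large $n$,
$$\frac{c}{(\log\log n)^2}\le r_n\le \frac{C\log\log\log n}{\log\log n},$$
and that finite-time synchronization holds within the lower radius. Thus small rotations can reach the singularity, but only in networks of doubly exponential size.

## I. Introduction

In attitude synchronization, a group of rigid bodies has to agree on one orientation using information from neighbors. The axis-angle representation $x_i\in\mathbb R^3$ is convenient for this task, but it is singular at the angle $\|x_i\|=\pi$. The linear consensus protocol avoids this angle whenever all initial angles are smaller [3].

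Signum protocols need only coarse measurements and converge in finite time [4], [5]. Wei, Zhang, Adaldo, Hu and Johansson [1] proved that the component-wise signum protocol avoids the singularity and synchronizes in finite time if $\sum_i\|x_i(0)\|^2<\pi^2$. They observed in simulation that the singularity can be reached, and left larger initial sets for future work. Later results use direction-preserving signum functions to obtain almost global convergence [2], or invariant balls on trees [6]. For the component-wise protocol the result in [2] is still local. To our knowledge, the best published guarantee per agent is the radius $\pi/\sqrt n$ implied by [1].

This paper determines how far that radius can be improved, up to a power of $\log\log n$. Theorem 4 shows that, for small $r$, reaching the singularity from initial angles at most $r$ requires at least $\exp\exp(cr^{-1/2})$ agents. Theorem 9 constructs a network of at most $\exp\exp(Cr^{-1}\log(1/r))$ agents in which some Filippov solution reaches it. Both results concern fixed undirected graphs with unit weights.

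The lower bound is a De Giorgi level-set iteration, as used for total variation flows in [7]. It borrows the time-translation estimate of Alt and Luckhaus [8] and the self-improvement of $A_1$ weights [9], [10]. Since an arbitrary graph has no useful Sobolev inequality, we use a randomized Calderón–Zygmund covering in time, in the spirit of the boxing inequality [11]. The mechanisms in the example are related to string instability [12] and to Preisach memory [13]. All the estimates needed are proved below.

Section II contains a covering lemma, and Section III recalls the model. The lower bound is proved in Section IV and the example is built in Section V. Section VI concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, $\hat xy=x\times y$, and $y_+=\max\{y,0\}$. The letters $c,C$ and the symbol $O(\cdot)$ involve positive absolute constants, which may change between occurrences. The set-valued map $\operatorname{Sign}$ acts component-wise, with $\operatorname{Sign}(0)=[-1,1]$.

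## II. Preliminaries

Let $\mathcal G=(\mathcal I,\mathcal E)$ be an undirected graph with neighbor sets $N_i$. For $U\subset\mathcal I$, the number of edges leaving $U$ is $|\partial U|$, and $\sum_{ij\subset U}$ runs over the edges inside $U$. For $g\in\mathbb R^{\mathcal I}$, put
$$\operatorname{TV}(g)=\sum_{ij\in\mathcal E}|g_i-g_j|=\int_{\mathbb R}|\partial\{g>z\}|\,dz .$$
Derivatives are understood almost everywhere. We often use that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

The next lemma covers the set where a function is large by few intervals, in a way that is stable in $L^1$.

**Lemma 1.** Let $W$ be an interval, $N\ge2$ and $h_k=2^{-k}|W|$. Let $I$ range over the dyadic subintervals of $W$ of generations $0,\dots,N$. To each measurable $f:W\to[0,1]$ one can assign numbers $p_I(f)\in[0,1]$, with $p_I(0)=0$, such that:

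(a) $\sum_{I\ni t}p_I(f)=1$ if $f\ge3/4$ on the interval of generation $N$ containing $t$;

(b) $\sum_I|I|\,|p_I(f)-p_I(g)|\le C\log N\int_W|f-g|$;

(c) $\displaystyle\sum_Ip_I(f)\le\frac2{|W|}\int_Wf+CN^2\sum_{k=1}^N\frac1{h_k}\int_{W\cap(W-h_k)}|f(t+h_k)-f(t)|^2dt$.

*Proof.* We first remove small oscillations. Let $\iota_k$ exchange, by translation, the halves of every interval of generation $k-1$. These maps commute. Put $\Delta_kf=f-f\circ\iota_k$.

Let $P_0$ average over the intervals of generation $N$. For $k\ge1$, let $P_k$ move the values $f(t)$ and $f(\iota_kt)$ towards each other, each by $\min\{|\Delta_kf(t)|/2,\,1/(4N)\}$. On a pair of values this map is piecewise linear with doubly stochastic Jacobian. Hence every $P_k$ is nonexpansive in $L^1$ and $L^2$. It commutes with every $\iota_l$, so it increases neither norm of $\Delta_lf$. Moreover,
$$|\Delta_kP_kf|=\big(|\Delta_kf|-\tfrac1{2N}\big)_+\le N|\Delta_kf|^2 .$$
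Thus $f\mapsto\tilde f=P_N\cdots P_0f$ is nonexpansive in $L^1$, and
$$|\tilde f-P_0f|\le\tfrac14,\qquad\|\Delta_k\tilde f\|_{L^1}\le N\|\Delta_kf\|_{L^2}^2.\tag{1}$$

Next let $\psi(y)=((N+1)^y-1)/N$. For $\varphi:W\to[0,1]$ with means $\varphi_I$, define
$$\bar q_I=\prod_{J\supsetneq I}(1-\psi(\varphi_J)),\qquad q_I(\varphi)=\bar q_I\,\psi(\varphi_I).$$
These are the stopping probabilities of a descent through the intervals containing $t$. So $\sum_{I\ni t}q_I\le1$, with equality if $\varphi=1$ on the last interval. Differentiation and the identity $\psi'=(\psi+1/N)\log(N+1)$ give
$$\sum_I|I|\Big|\frac{\partial q_I}{\partial\varphi_J}\Big|\le2|J|\bar q_J\psi'(\varphi_J),\qquad\sum_{J\ni t}\bar q_J\psi'(\varphi_J)\le3\log(N+1).$$
Integrating along the segment between two functions proves (b) for $q_I$.

Suppose that $\varphi$ is the indicator of a union of intervals of generation $N$. If $I\ne W$ and $q_I\neq0$, then $\varphi$ is nonconstant on the parent of $I$. Every interval on which $\varphi$ is nonconstant contains a minimal such interval, and each minimal one lies in at most $N$ of them. A minimal one of generation $k-1$ contributes $2h_k$ to $\|\Delta_k\varphi\|_{L^1}$. Therefore
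$$\sum_Iq_I(\varphi)\le\varphi_W+N\sum_kh_k^{-1}\|\Delta_k\varphi\|_{L^1}.$$
Now set $p_I(f)=2\int_0^{1/2}q_I(\mathbf 1_{\{\tilde f>y\}})\,dy$. The three claims follow from (1) and the layer-cake formula. ∎

## III. Basic model

Let $\mathcal G$ be fixed and connected. The protocol of [1] is $\omega_i=\sum_{j\in N_i}\operatorname{sign}(x_j-x_i)$, and the kinematics is $\dot x_i=L_{x_i}\omega_i$, where
$$L_x=I_3+\frac{\hat x}2+\frac{1-\lambda(x)}{\|x\|^2}\hat x^2,\qquad\lambda(x)=\frac{\|x\|}2\cot\frac{\|x\|}2 .$$
The matrix $L_x$ is smooth for $\|x\|<2\pi$. It satisfies $x^\top L_x=x^\top$ and $y^\top L_xy\ge\lambda(x)\|y\|^2$.

Put $E_U=\sum_{ij\subset U}\|x_i-x_j\|_1$. Almost everywhere, $\omega$ is the negative gradient of the convex function $E_{\mathcal I}$. By the calculus of [14], the Filippov solutions are therefore exactly the absolutely continuous solutions of
$$\dot x_i=L_{x_i}\omega_i,\qquad\omega_i=\sum_{j\in N_i}s_{ij},\qquad s_{ij}=-s_{ji}\in\operatorname{Sign}(x_j-x_i).\tag{2}$$
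This system is invariant under the 24 rotations of the cube. For any vectors $y_i$,
$$\sum_{i\in U}y_i^\top\omega_i=\sum_{ij\subset U}(y_i-y_j)^\top s_{ij}+\sum_{i\in U}\sum_{j\in N_i\setminus U}y_i^\top s_{ij}.\tag{3}$$
We call the first coordinate $u_i$ of $x_i$ its *height*. With $\zeta(x)=L_x^\top e_1$, we have $\dot u_i=\zeta(x_i)^\top\omega_i$.

The *safe radius* $r_n$ is the supremum of the $r$ with the following property. On every connected graph with at most $n$ nodes, every solution of (2) with $\max_i\|x_i(0)\|\le r$ satisfies $\max_i\|x_i(t)\|<\pi$ for all $t\ge0$.

## IV. Controller analysis: lower bound on the network size

In this section $\varepsilon$ is smaller than an absolute constant. In the two lemmas, $x$ is a solution with $\|x_i(0)\|_\infty\le\varepsilon$ and $\|x_i(t)\|_\infty\le4\varepsilon$ for all $i$ and $t\in[0,T]$.

By (3), the highest agents can rise only if their internal disagreement is at least comparable to the number of edges leaving them. For a fixed set of agents, the first lemma limits this to very short intervals, apart from an initial transient.

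**Lemma 2.** Let $U\subset\mathcal I$, $0<h\le t\le T$ and $1\le K\le1/\varepsilon$. Then
$$\int_{t-h}^tE_U\le C\varepsilon h|\partial U|+C\varepsilon^2|U|,\tag{4}$$
$$\int_{t-h}^tE_U\le C\varepsilon Kh|\partial U|+C\varepsilon^2\Big(\frac ht+e^{-K}\Big)|U|.\tag{5}$$

*Proof.* Taking $y_i=x_i$ in (3) gives $\frac d{dt}\frac12\sum_U\|x_i\|^2\le-E_U+C\varepsilon|\partial U|$. This proves (4).

Now fix $s<t$ and take $y_i=x_i-L_{x_i}^\top x_i(s)$. Since $L_x=I_3+O(\varepsilon)$ is Lipschitz,
$$\Big(\frac12\sum_U\|x_i-x_i(s)\|^2\Big)'\le-(1-C\varepsilon)E_U+(1+C\varepsilon)E_U(s)+C\varepsilon|\partial U|.$$
The sum on the left is nonnegative and vanishes at time $s$. Hence $g=E_U+|\partial U|$ satisfies
$$\int_s^tg\le(1+C\varepsilon)(t-s)g(s).$$
For $G(y)=\int_{t-y}^tg$, this says that $G(y)y^{-1/(1+C\varepsilon)}$ is nondecreasing. Put $H=\min\{t,e^Kh\}$. By (4),
$$\frac{G(h)}h\le e^{C\varepsilon K}\frac{G(H)}H\le(1+C\varepsilon K)|\partial U|+\frac{C\varepsilon^2|U|}H .$$
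Subtracting $|\partial U|$ gives (5). ∎

The set of high agents changes with time, so we also need to control its motion. For $z\ge2\varepsilon$, define
$$U_z(t)=\{i:u_i(t)>z\},\qquad S(z)=\int_0^TE_{U_z(t)}(t)\,dt .$$
The function $S$ is nonincreasing.

**Lemma 3.** Let $z\ge2\varepsilon$, $\sigma>0$ and $\eta_i=\min\{1,(u_i-z)_+/\sigma\}$. For $t,h\in(0,T]$,
$$\sum_i(u_i(T)-z)_++\int_0^T|\partial U_z|+\int_0^T\operatorname{TV}(\eta)\le CS(z),\tag{6}$$
$$\varepsilon\sum_i\eta_i(t)\le Ct\operatorname{TV}(\eta(t)),\tag{7}$$
$$\sum_i\int_0^{T-h}|\eta_i(s+h)-\eta_i(s)|^2ds\le ChS(z)/\sigma.\tag{8}$$

*Proof.* Put $v_i=(u_i-z)_+$. On an edge leaving $U_z$, the first component of $s_{ij}$ is $-1$. So (3), with $y_i=\zeta(x_i)$, gives
$$\sum_i\dot v_i\le CE_{U_z}-\tfrac12|\partial U_z|.$$
This bounds the first two terms of (6). Averaging over the levels in $[z,z+\sigma]$ bounds the third.

Next freeze the set $U=U_z(t)$. By (3) and (4),
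$$\varepsilon|U|\le\sum_U(u_i(t)-u_i(0))\le Ct|\partial U|+C\varepsilon^2|U|.$$
Absorbing the last term and averaging over levels gives (7).

Finally, for $g\in[-1,1]^{\mathcal I}$, the choice $y_i=g_i\zeta(x_i)$ in (3) gives
$$\sum_ig_i\dot v_i\le C\big(\operatorname{TV}(g)+E_{U_z}+|\partial U_z|\big).$$
Take $g=\eta(s+h)-\eta(s)$, for which $\sigma g_i^2\le g_i(v_i(s+h)-v_i(s))$. Integrate over $[s,s+h]$ and then over $s$. Now (6) yields (8). ∎

We can now state the first main result.

**Theorem 4.** Let $\mathcal G$ be connected with at most $n$ nodes, where $n\ge16$. If
$$\varepsilon:=\max_i\|x_i(0)\|\le\frac c{(\log\log n)^2},$$
then every solution of (2) satisfies $\|x_i(t)\|\le7\varepsilon<\pi$ for all $i$ and $t$, and reaches a static consensus in finite time.

*Proof.* Assume $\varepsilon>0$. While all $\|x_i\|_\infty\le4\varepsilon$, we have
$$\dot E_{\mathcal I}=-\sum_i\omega_i^\top L_{x_i}\omega_i\le-\tfrac12\sum_i\|\omega_i\|^2 .$$
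Away from consensus, choose a coordinate that is not synchronized. As in [1], the corresponding inputs of the agents that maximize it sum to at most $-1$. Hence $\dot E_{\mathcal I}\le-1/(2n)$. At consensus, $\omega=0$ almost everywhere.

It thus suffices to exclude a first time $T$ at which some $\|x_i\|_\infty=4\varepsilon$. Such a time satisfies $T\le6n^3\varepsilon$. By symmetry we may assume that $u_i(T)=4\varepsilon$ for some $i$.

Put $N=\lceil20\log_2n\rceil$, $\sigma=\varepsilon/N$ and $K=5\log N$. We claim that
$$S(z+\sigma)\le\tfrac12S(z)\qquad(z\ge2\varepsilon).\tag{9}$$

We have $|\dot u_i|\le2n$ and $2^{-N}T\le\sigma/(8n)$. So $U_z$ is empty before time $2^{-N}T$. Divide the remaining time into the $N$ windows $W=[2^{-j}T,2^{1-j}T]$. In each window apply Lemma 1 to the functions $\eta_i$ of Lemma 3, and write $p_{I,i}=p_I(\eta_i)$.

Each $\eta_i$ varies by at most $1/4$ on an interval of generation $N$. By (a), an edge $ij$ inside $U_{z+\sigma}(t)$ satisfies
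$$1\le\sum_{I\ni t}\big(\min\{p_{I,i},p_{I,j}\}+|p_{I,i}-p_{I,j}|\big).$$
Multiply by $\|x_i-x_j\|_1$, sum over the edges and integrate. For the second term use $\|x_i-x_j\|_1\le C\varepsilon$. For the first, apply (5) on $I$ to the sets $\{i:p_{I,i}>y\}$ and integrate in $y$. This gives
$$\int_WE_{U_{z+\sigma}}\le C\varepsilon K\sum_I|I|\operatorname{TV}(p_I)+C\varepsilon^2\sum_{i,I}\Big(\frac{|I|}{|W|}+e^{-K}\Big)p_{I,i}.$$
By (b), (c) and (8), the right-hand side is at most
$$C\varepsilon K\log N\int_W\operatorname{TV}(\eta)+\frac{C\varepsilon^2\log N}{|W|}\int_W\sum_i\eta_i+\frac{C\varepsilon^2e^{-K}N^3}\sigma S(z).$$
By (7), the middle term can be absorbed into the first. Summing over the windows and using (6), we get
$$S(z+\sigma)\le C\varepsilon\big(K\log N+e^{-K}N^5\big)S(z)\le C\varepsilon(\log N)^2S(z).$$
This proves (9) when $c$ is small.

By (4), $S(2\varepsilon)\le Cn\varepsilon^2$. Applying (9) $N$ times, together with (6), gives
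$$\varepsilon\le\sum_i(u_i(T)-3\varepsilon)_+\le CS(3\varepsilon)\le C2^{-N}n\varepsilon^2 .$$
This is a contradiction. ∎

**Remark 1.** Estimate (5) compares the same edges at different times, so the proof does not apply to switching graphs. It also suggests the example. A chain folded about $1/\varepsilon$ times can push itself upwards, but only by an exponentially small amount. The push must therefore be repeated exponentially often.

## V. Example

Fix a small $r>0$, and put $\rho=r/2$ and $\Lambda=r^{-1}\log(1/r)$. A quantity is called *exponential* if it is at most $e^{C\Lambda}$, and *doubly exponential* if it is at most $\exp(e^{C\Lambda})$. All initial values below lie in $[-\rho,\rho]^3$. The auxiliary symbols of Section IV are reused with new meanings.

### A. Cascades

A *cascade* consists of modules arranged in levels $1,\dots,D$, where $D$ is its *depth*. A node $i$ has a mass $m_i>0$. It has symmetric weights $w_{ij}\ge0$ to nodes of its own module, and one-way weights $w_{ij}\ge0$ to nodes of lower levels. A *trajectory with noise $\nu$* is a solution on $[0,2]$, with all $\|x_i\|<\pi$, of
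$$\dot x_i=L_{x_i}F_i/m_i+d_i,\qquad F_i=\sum_jw_{ij}s_{ij},\qquad\|d_i\|\le\nu.$$
Here $s_{ij}\in\operatorname{Sign}(x_j-x_i)$, and $s_{ij}=-s_{ji}$ within a module. The cascade has *size* at most $M$ if $M$ bounds the number of nodes and all $w_{ij}$, $m_i$ and $1/m_i$.

**Lemma 5.** Suppose that a cascade of depth $D$ and size at most $M$, with $M\ge C$, has no trajectory with noise $1/M$. Then on some connected graph with at most $M^{CD}$ nodes a solution of (2) reaches the singularity. Its initial values are among those of the cascade.

*Proof.* Multiply the masses and weights of level $k$ by $M^{6(D+1-k)}$, and let every link act in both directions. Replace each mass or weight $y$, including the zero weights, by $\lfloor y\rfloor+1$. Rounding and the reverse actions change each velocity by $O(M^{-2})$. The resulting noiseless system has a solution [15], which by assumption reaches $\|x_i\|=\pi$ by time $2$.

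With the new parameters, put $Z=2\sum w_{ij}$. Replace node $i$ by a clique of $Zm_i$ vertices, and join cliques $i$ and $j$ by $w_{ij}$ edges. Choose all these joining edges to be disjoint. Let $b_v\in[-1,1]^3$ be the force on vertex $v$ from outside its clique. Inside clique $i$, select $s_{vv'}=(b_{v'}-b_v)/(Zm_i)$. Every vertex of the clique then has input $F_i/(Zm_i)$. Placing all of them at $x_i(t/Z)$ solves (2). ∎

We shall repeatedly use one estimate. Take a set of nodes in a module, and regard the other nodes acting on them as inputs with speed at most $v$, where $v\ge\nu$. Let $\bar w$ be the total weight of the links acting on the set. Let $\Phi$ be the sum of $w_{ij}\|x_i-x_j\|_1$ over these links, minus its minimum over all positions of the set. This minimum is $C\bar w$-Lipschitz in the inputs, so
$$\dot\Phi\le-\sum_i\lambda(x_i)\|F_i\|^2/m_i+C\bar wv.\tag{10}$$

Suppose that the minimizer is unique and stays away from the singularity, and that $\sum\|F_i\|^2$ is bounded below at all other positions. By (10), sufficiently light nodes that start at the minimizer follow it exactly. We then call them *pinned*.

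In particular, one node can be pinned to the component-wise median of an odd number of inputs. Call a function *static* if its speed is at most $\nu$. A node without inputs is static, and we denote it by its initial value. The median of $x$ and two static nodes is the projection of $x$ onto the box that they span. We use projections to truncate one coordinate and to replace the others by prescribed static values, sending them first to $\rho$ if necessary.

### B. Fast signals

**Lemma 6.** Let $1/\tau$ be doubly exponential, and let $0<b_2,b_3\le\rho/4$. Let $\bar p:[0,2]\to\{0\}\times\{\pm b_2\}\times\{\pm b_3\}$ have $O(1/r)$ jumps, at times $t_j\ge1$. There is a cascade of exponential depth and doubly exponential size with a node $p$ having the following property. If $1/\nu$ exceeds a doubly exponential bound, then every trajectory satisfies $|p_1|\le C\nu$, and
$$\|p-\bar p\|+\|\dot p\|\le C\nu\quad\text{outside the intervals }[t_j,t_j+\tau].$$

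*Proof.* A *ramp* with base $z$, length $\ell$, speed $V$, start $t_0$ and error $\eta\ge\nu$ is a coordinate $f$ of a node with the following properties along every trajectory. Its negative variation is at most $\eta$, we have $|f-z|\le\eta$ on $[0,t_0]$, and
$$z+\min\{\ell,V(t-t_0)\}-\eta\le f(t)\le z+\ell+\eta\qquad(t_0\le t\le2).$$
We always have $[z,z+\ell]\subset[-\rho/2,\rho/2]$. By symmetry, a ramp can be reproduced in each of the six coordinate directions. A static node serves for any $t_0\ge2$.

*The gate.* Given coordinates $y$ and $g$ of earlier nodes, link a new node of unit mass

- with weight $\Gamma/2$ to each of $(y,\rho,\rho)$ and $(\rho,-\rho,-\rho)$;
- with weight $2w$ to $(\rho,g,-\rho/2)$;
- with weight $w$ to each of $(-\rho,\rho,\rho)$ and $(-\rho,-\rho,-\rho)$.

Write its position as $(f,x_2,x_3)$. In $[-3\rho/4,3\rho/4]^3$, its force belongs to
$$\big(\Gamma H,\ 2w\operatorname{Sign}(g-x_2),\ 2w\operatorname{Sign}(-\rho/2-x_3)\big),\qquad H\in\tfrac12\big(1+\operatorname{Sign}(y-f)\big).$$
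Let $w$ be a large multiple of $\Gamma$ and of the input speeds. Then $|x_2-g|+|x_3+\rho/2|$ decreases whenever it is positive. We start it at zero, so it stays zero. The first row of $L_x^{-1}=I_3-\hat x/2+O(r^2)$ now gives, with $\kappa=\rho/4$,
$$\dot f=\alpha\Gamma H+\alpha'\kappa\dot g+O(\nu),\qquad\alpha=1+O(r^2),\quad\alpha'=1+O(r).\tag{11}$$
Here $\alpha$ is a smooth function of the position. Since $H=0$ when $f>y$, the node stays in the stated cube in each use below.

*Initial ramps.* Take $y=\rho/2$, $g=0$, $\Gamma=\rho/8$ and $f(0)=-\rho/4$. Truncating $f$ gives ramps of length $\rho/100$, speed $\rho/10$ and error $C\nu$, with any prescribed start.

*Acceleration.* Let $y$ be a ramp with parameters $(z,\ell,V,t_0)$. Let $g$ have length $\ell/20$, speed $V$ and start $t_1=t_0+\ell/(2V)$. Assume that both errors are at most $\eta\le c\kappa\ell$. Take $f(0)=y(0)$ and $\Gamma=(1-\kappa/2)V$.

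By (11), $|f-z|\le C\eta$ before $t_0$. On $[t_0,t_1+\ell/(20V)]$,
$$y-f\ge\tfrac13\kappa V(t-t_0)-\tfrac1{10}\kappa\ell\,\mathbf 1_{\{t>t_1\}}-C\eta .$$
So $H=1$ on this interval, except for an initial time $C\eta/(\kappa V)$. Let $z'$ be the value at $t_1$ of the solution of $\dot f=\alpha\Gamma$, $f(t_0)=z$, with $g$ held at its base. Then $z'$ does not depend on the trajectory, and $f(t_1)=z'+O(\eta/\kappa)$. For $t_1\le t\le t_1+\ell/(20V)$, (11) gives
$$f(t)\ge z'+(1+\kappa/3)V(t-t_1)-C\eta/\kappa .$$
Truncation yields a ramp of length $\ell/20$, speed $(1+\kappa/3)V$, start $t_1$ and error $C\eta/\kappa$.

*Extension.* Suppose that ramps of length $\ell$ and speed $V$ are available for all starts from $t_0$ on. We build ramps $f_j$ with base $-\rho/2$, length $\min\{\rho,j\kappa\ell/2\}$, speed $\kappa V/2$ and start $t_0$. Let $f_0$ be static.

Given $f_j$, take $y=f_j$ and $f(0)=y(0)$, and let $g$ be the available ramp with start $t_0+j\ell/V$. Let $\Gamma$ be a large multiple of the input speeds. By (11), $f\ge y$ at all times, and $f\le-\rho/2+C\eta$ before $t_0$. After $g$ starts, $f$ gains at least $\kappa/2$ times the rise of $g$, up to an error $C\eta$. Truncation gives $f_{j+1}$, with error $C\eta$.

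*Iteration.* Start from length $\rho/100$ and speed $V$. Then $O(\Lambda)$ accelerations give speed $4V/\kappa$, and exponentially many extensions give length $\rho$ and speed $2V$. Truncate to length $\rho/100$ and repeat. One such round delays the earliest available start by at most $\rho/(100V)$, so all rounds together delay it by at most $1/5$.

After $O(\log(1/\tau))$ rounds we have ramps that pass from $-\rho/2$ to $\rho/2$ within time $\tau$, with any start $t_0\ge1$. The depth is exponential. Each step multiplies the bounds on the number of nodes, the speeds, the weights and the errors by at most $C/r$. So the size is doubly exponential, and a doubly exponential $1/\nu$ makes all errors as small as required.

*The signal.* For $k=2,3$, take one rising or falling ramp for each jump of $\bar p_k$. If their number is even, add a static value $\pm\rho/2$ with the initial sign of $\bar p_k$. Outside the transitions, their median $f^{(k)}$ has the sign of $\bar p_k$ and modulus above $\rho/3$. The median of $(0,f^{(2)},\rho)$, $(0,\rho,f^{(3)})$ and $(0,-\rho,-\rho)$ is $(0,f^{(2)},f^{(3)})$. Let $p$ be its projection onto $\{0\}\times[-b_2,b_2]\times[-b_3,b_3]$. ∎

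### C. Lifting and widening

Write $x=(u,\xi)$, where $\xi=(\xi_2,\xi_3)$ is the *lateral position*. Put
$$a=c_0r,\quad K=\lceil200/a\rceil,\quad Q=a^{-4},\quad\delta=Q^{-2K},\quad h_*=\pi-C_1a^2,$$
$$\mathcal K=[\rho/2,\,h_*+a^2]\times[-C_0a,C_0a]^2,\qquad C_1=C_0^2+2 .$$
The absolute constant $C_0$ is chosen large, and then $c_0$ is chosen small. Note that $1/\delta$ is exponential, and that $\lambda\ge ca^2$ on a neighborhood of $\mathcal K$.

Each module below has a mass scale $\mu\le\delta^4$, a start $t_0\in[1,3/2]$ and two inputs $A,B$. It also receives signals from Lemma 6, with $\nu\le\tau\le\delta^6\mu$. Its nodes have speed at most $\delta^{-2}/\mu$, so they move by at most $\delta^4$ during a transition.

Put $h(t)=\min\{A_1(t),B_1(t)\}$, and call $h=h(t_0)$ the height of the pair. The pair is *admissible* if

- $3\rho/4\le h\le h_*+a^2/2$;
- both nodes stay in $\mathcal K$ on $[0,t_0]$;
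- their speeds are at most $\delta^2/\mu$.

It then moves by at most $\delta^2$ on $[t_0,t_0+\mu]$. A pair has *half-widths* $(b_2,b_3)$ if, for $k=2,3$, its $k$th coordinates are $b_k+O(a^2)$ and $-b_k+O(a^2)$ in some order.

Let $q=(a,-a/8)$. The *lifting module* is a chain of nodes $0,\dots,K$ with masses $m_k=\mu Q^{-2k}$. The link between $k-1$ and $k$ has weight $K+k$. Node $K$ is linked with weight $2K+1$ to each of $A$, $B$ and a signal $p$. The signal is $(0,q)$ until $t_0$. It then runs through phases $k=1,\dots,K$ of durations $Qm_k$, with values $(0,(-1)^kq)$. Let $P(t)$ be the median of $A,B,p$. All nodes start at $P(0)$.

**Lemma 7.** Let $(A,B)$ be admissible. Suppose that at time $t_0$ the rectangle spanned by their lateral positions contains the $a^2$-neighborhoods of $\pm q$. Then at some time in $[t_0,t_0+\mu]$, two nodes of the chain have a common height in $[h+\delta/2,h+\delta]$. Their lateral positions are within $a^2$ of $q$ and $-q$, and both have stayed in $\mathcal K$.

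*Proof.* Consider the subchain $k,\dots,K$, and suppose that some coordinate of one of its nodes exceeds that of $P$. Take a maximal run $j,\dots,l$ of nodes that maximize this coordinate in the subchain. Their total force in this coordinate is at most $(K+j)-(K+l+1)\le-1$. The case of a smaller coordinate is symmetric.

So the unique minimizer in (10) has all nodes at $P$, and elsewhere $\sum\|F_i\|^2\ge1/(K+1)$. In particular, the whole chain is pinned at $P\in\mathcal K$ until $t_0$. We follow it until some $|u_j-h|$ equals $\delta$ or the last phase ends.

*Lateral motion.* Suppose that nodes $k-1,\dots,K$ are at $P$ when phase $k$ begins. Apply (10) to nodes $k,\dots,K$. After the transition, $\Phi\le CKa$. Node $k-1$ has speed at most $CK/m_{k-1}$, so it moves by at most $CK/Q\le a^2/2$ during all remaining phases. Consequently
$$\sum_{j\ge k}\|x_j-x_{j-1}\|_1+\|x_K-P\|_1\le\Phi/K+Ca.\tag{12}$$
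While the nodes are in $\mathcal K$ and $\Phi>0$,
$$\dot\Phi\le-\frac{ca^2}{Km_k}+\frac{CK^3}{m_{k-1}}\le-\frac{ca^2}{2Km_k}.$$
Thus the left-hand side of (12) stays below $Ca$, with $C$ independent of $C_0$. For large $C_0$ the nodes therefore remain in $\mathcal K$. They reach $P$ within time $CK^2m_k/a\le Qm_k/2$ and stay there.

By induction, during phase $k$ each node $j<k$ is laterally within $a^2$ of $(-1)^jq$. Call the links between these nodes *stretched*. The other links of the chain have total length $O(a)$.

*Vertical motion.* At the nodes of the chain,
$$\zeta(x)=\big(1,\ \beta\xi_2-\tfrac12\xi_3,\ \beta\xi_3+\tfrac12\xi_2\big)+O(a^2),\qquad\beta=\frac{1-\frac h2\cot\frac h2}h .$$
The numerator of $\beta$ is convex in $h$, so $0\le\beta\le1/\pi$. Apply the weighted form of (3) to $\sum_{j\in U}m_j\dot u_j$. There are three kinds of terms.

- A stretched link inside $U$, of weight $w$, contributes $w\big(a(\frac78-\frac94\beta)+O(a^2)\big)\ge Ka/8$.
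- The other links inside $U$ and the noise contribute $O(Ka)$ in total.
- A link leaving $U$ contributes $w\big((s_{ij})_1+O(a)\big)$.

If the lowest nodes are below $h(t)$, the links leaving them contribute at least $K/2$, so these nodes rise. Hence all $u_j\ge h-\delta^2$.

Suppose that no node reaches $h+\delta$. In the last phase, taking $U$ to be the whole chain gives
$$\sum_jm_j\dot u_j\ge(K-1)Ka/8-8K\ge K .$$
Then $\sum m_ju_j$ increases by at least $KQ\mu\delta$. This is impossible, because $\sum m_j\le2\mu$ and all $|u_j-h|\le\delta$.

So there is a set of times of positive measure at which $\max_ju_j$ lies in $(h+\delta/2,h+\delta)$ and has positive derivative. At these times the links leaving the highest nodes contribute at most $-K/2$. The highest nodes must therefore include both ends of a stretched link. These are the required nodes. ∎

Lifting loses some lateral width, and a second module restores it. The *widening module* has a parameter $\theta\in(0,1/2]$ and two nodes of mass $\mu$. The first is linked to $A$, $B$ and a signal $p$ with weights $1$, $1$ and $2-\theta$. The signal jumps at $t_0$ from $(0,\rho/4,\rho/4)$ to $(0,\rho/4,-\rho/4)$. The second node is linked in the same way, with the opposite signal. Each starts at the median of its inputs.

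**Lemma 8.** Let $(A,B)$ be admissible with half-widths $b_2,b_3\in[a/8,50a]$, and put $\phi=h/2$.

(a) Suppose that $\frac14\sin\phi\le\theta\le\frac12\sin\phi$. At some time in $[t_0,t_0+\mu]$ the two nodes have height $h+O(\delta^2)$ and half-widths $(b_2',b_3)$, where $c\,ar\le b_2'-b_2\le16b_3$. Both have stayed in $\mathcal K$.

(b) If $h\ge h_*$ and $\theta$ is a sufficiently small absolute constant $\theta_0$, then the first node reaches the singularity by time $t_0+\mu$.

*Proof.* Away from the median, some component of the force has modulus at least $\theta$. So the nodes are pinned in $\mathcal K$ until $t_0$. At that time the first node is at the corner $\xi_k=\max\{A_k,B_k\}$, $k=2,3$.

Follow it while $\|\xi\|_\infty\le3\sqrt{C_1}\,a$ and $\xi_3>\min\{A_3,B_3\}$. Since $\theta\ge cr$ and $c_0$ is small, the errors $O(a)$ below are much smaller than $\theta$.

We have $\mu\dot u=F_1+O(a)$, where $F_1\ge\theta$ below $h(t)$ and $F_1\le-1$ above it. Hence $u=h(t)$. Put $\gamma=\phi/\sin\phi\in[1,2]$. Evaluating $L_x$ at $he_1$ gives
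$$\mu\dot\xi_2=\gamma(F_2\cos\phi-F_3\sin\phi)+O(a),\qquad\mu\dot\xi_3=\gamma(F_2\sin\phi+F_3\cos\phi)+O(a).$$

After the transition, $F_2\ge-\theta$ and $F_3\le-(2-\theta)$. So $\mu\dot\xi_2\ge\frac12\sin\phi$, and $\xi_2$ passes $\max\{A_2,B_2\}$. From then on $F_2=-\theta$ and $\mu\dot\xi_3\le-\theta/2$, so $\xi_3$ falls below $\max\{A_3,B_3\}$. These two events take time $O(\mu\delta^4/r^2)$. Afterwards $F_3=-(2-\theta)$, and
$$\mu\dot\xi=\gamma(g_2,-g_3)+O(a),$$
$$g_2=(2-\theta)\sin\phi-\theta\cos\phi,\qquad g_3=\theta\sin\phi+(2-\theta)\cos\phi .$$

In case (a), $\sin\phi\le g_2\le2$ and $1/4\le g_3\le3$. The node arrives at $(b_2+2b_3g_2/g_3,\,-b_3)+O(a^2)$ after time $2b_3\mu/(\gamma g_3)+O(a^2\mu)$. The second node moves oppositely, up to $O(a^2)$. The earlier of the two arrival times has the required properties.

In case (b), $\cos\phi=O(a^2)$, so $|\dot\xi_3|\le C\theta_0\dot\xi_2$. For small $\theta_0$, the coordinate $\xi_2$ would reach $3\sqrt{C_1}\,a$ before $\xi_3$ has fallen by $a/5$. But $(h_*-\delta^2)^2+9C_1a^2>\pi^2$, so the singularity is reached first. ∎

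Rotating the module by $\pi/2$ about $e_1$ gives one that widens $b_3$.

### D. The network

**Theorem 9.** For every sufficiently small $r>0$ there is a connected undirected graph with unit weights and at most
$$\exp\exp\big(Cr^{-1}\log(1/r)\big)$$
nodes on which some Filippov solution of (2) starts with $\max_i\|x_i(0)\|\le r$ and reaches $\max_i\|x_i(t)\|=\pi$ in finite time.

*Proof.* The nodes and times supplied by Lemmas 7 and 8 depend on the trajectory. We therefore include a module for every possibility.

Put $J=\lceil C/\delta\rceil$, $\mu_j=\delta^{4j}$ and $\tau=\delta^{4J+6}$. Stage $0$ consists of the static nodes $(\rho,2a,2a)$ and $(\rho,-2a,-2a)$. For $j=1,\dots,J$, attach to each module of stage $j-1$ one module of mass scale $\mu_j$ for every choice of

- its type: lifting, or widening in either direction;
- two nodes $A,B$ of the parent module;
- a start in $(1+\tau\mathbb Z)\cap[1,3/2]$;
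- a power of two $\theta\in[a,1/2]$, in the case of widening.

We take $\theta_0$ to be a power of two. Each module receives its own signal cascades from Lemma 6. There are at most $(CK^3/\tau)^J$ modules in these stages. So the whole cascade has exponential depth and doubly exponential size. Choose $\nu\le\tau$ as Lemma 6 requires, with $1/\nu$ doubly exponential.

Suppose that a trajectory with noise $\nu$ exists. Starting from stage $0$ at time $1$, follow a branch in cycles of three stages.

First apply Lemma 7. It gives a pair with half-widths $(a,a/8)$. Then apply Lemma 8(a) once in each direction. Each half-width gains at least $c\,ar$ and stays below $50a$. For small $c_0$ this gain exceeds the errors $O(a^2)$, so Lemma 7 applies again. The lateral errors do not accumulate, since Lemma 7 resets them.

At each stage, round the time obtained down to the grid. This moves the pair by at most $\delta^4$. The nodes of stage $j-1$ have speed at most $\delta^{-2}/\mu_{j-1}=\delta^2/\mu_j$, as admissibility requires. The total time used is at most $\sum_j\mu_j<1/2$.

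Each cycle raises the height by between $\delta/3$ and $2\delta$. After fewer than $J$ stages, the height therefore lies in $[h_*,h_*+2\delta]$. Lemma 8(b) now contradicts the definition of a trajectory.

Hence no trajectory exists. Lemma 5, with a doubly exponential $M\ge1/\nu$, gives the required graph. All its initial values have norm at most $\sqrt3\rho<r$. ∎

**Remark 2.** Theorem 4 gives $r_n\ge c/(\log\log n)^2$. Taking $r=C\log\log\log n/\log\log n$ in Theorem 9 gives the upper bound on $r_n$ for large $n$.

## VI. Conclusion

On fixed undirected graphs with unit weights, the radius $\pi/\sqrt n$ implied by [1] can be enlarged to $c/(\log\log n)^2$ without changing the controller. It cannot be enlarged beyond $(\log\log n)^{-1+o(1)}$ if every Filippov solution is to avoid the singularity. The exact power of $\log\log n$, between $1$ and $2$, remains open. The results are asymptotic, and the constants have not been estimated.

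## References

[1] J. Wei, S. Zhang, A. Adaldo, X. Hu and K. H. Johansson. Finite-time attitude synchronization with a discontinuous protocol. arXiv:1704.03190, 2017.

[2] J. Wei, S. Zhang, A. Adaldo, J. Thunberg, X. Hu and K. H. Johansson. Finite-time attitude synchronization with distributed discontinuous protocols. *IEEE Transactions on Automatic Control*, 63, 2018. arXiv:1705.02821.

[3] J. Thunberg, W. Song, E. Montijano, Y. Hong and X. Hu. Distributed attitude synchronization control of multi-agent systems with switching topologies. *Automatica*, 50(3):832–840, 2014.

[4] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 42(11):1993–2000, 2006.

[5] G. Chen, F. L. Lewis and L. Xie. Finite-time distributed consensus via binary control protocols. *Automatica*, 47(9):1962–1968, 2011.

[6] D. Wang and W. Ren. Distributed continuous-time optimization on the special orthogonal group SO(3) over tree interaction graphs. arXiv:2609.20031, 2026.

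[7] E. DiBenedetto, U. Gianazza and C. Klaus. A necessary and sufficient condition for the continuity of local minima of parabolic variational integrals with linear growth. arXiv:1503.07928, 2015.

[8] H. W. Alt and S. Luckhaus. Quasilinear elliptic-parabolic differential equations. *Mathematische Zeitschrift*, 183, 1983.

[9] B. Bojarski, C. Sbordone and I. Wik. The Muckenhoupt class $A_1(\mathbb R)$. *Studia Mathematica*, 101, 1992.

[10] M. S. Riveros and A. de la Torre. On the best ranges for $A_p^+$ and $RH_r^+$. *Czechoslovak Mathematical Journal*, 51(2):285–301, 2001.

[11] W. Gustin. Boxing inequalities. *Journal of Mathematics and Mechanics*, 9, 1960.

[12] D. Swaroop and J. K. Hedrick. String stability of interconnected systems. *IEEE Transactions on Automatic Control*, 41, 1996.

[13] M. Brokate and J. Sprekels. *Hysteresis and Phase Transitions*. Springer, 1996.

[14] B. Paden and S. Sastry. A calculus for computing Filippov's differential inclusion with application to the variable structure control of robot manipulators. *IEEE Transactions on Circuits and Systems*, 34(1):73–82, 1987.

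[15] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Springer, 1988.
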